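# The Computational Limits of Conformal Robust Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal robust control places an operator-norm ball around predicted linear dynamics and seeks one state-feedback gain that performs well throughout it. For complex perturbations, stabilizing such a ball is a convex problem. We show that for real, constant perturbations, which is what a prediction region contains, it is NP-hard. The hardness holds with a single input and an inverse-polynomial radius $q$, and it persists under large relaxations. For an absolute $c>0$, it is NP-hard to tell whether one gain stabilizes the whole ball, or whether no gain stabilizes the ball of radius $q^{1+c}$ and no gain stabilizes a random plant, drawn from a given law on the ball, with probability above $q^c$. Hence, unless NP = RP, no efficient method attains the conformal stabilization guarantee at any fixed coverage level. The min-max LQR cost remains inapproximable when a feasible gain is supplied. We then show that a polynomial loss in radius also suffices. In discrete time, one semidefinite program stabilizes a ball of radius $\Omega(q^{3/2})$ whenever the ball of radius $q$ can be stabilized. The exponent $3/2$ is sharp for small-gain certificates.

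## 1 Introduction

Data-driven robust control usually has two stages. A statistical procedure returns a set of plausible dynamics, and a controller is then designed for the whole set. The set is often a norm ball, obtained from concentration bounds (Dean et al., 2020) or from conformal prediction (Patel, Rayan and Tewari, 2024). In the conformal case, any gain that stabilizes the ball stabilizes the true system with a prescribed probability, whatever the distribution of the dynamics.

This guarantee is useful only if such a gain can be found. Patel et al. propose a policy subgradient method, assume that its iterates stabilize the entire ball, and remark that no efficient way of enforcing this is known.

There are reasons to hope that one exists. The state is fully observed, the gain is unconstrained, and the uncertainty is a single unstructured block. For one plant, policy gradient converges globally (Fazel et al., 2018). For a complex ball, stabilization reduces to $\mathcal H_\infty$ synthesis (Khargonekar, Petersen and Zhou, 1990). For a real ball, the robustness of a given gain has a computable formula (Qiu et al., 1995).

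We show that synthesis over a real ball is nevertheless intractable. Our results are the following.

- Stabilizing a real operator-norm ball by static state feedback is NP-hard, even if the radius may be reduced by a polynomial factor (Theorem 3.1).
- It is also hard to stabilize the true plant with any fixed positive probability, even when the whole ball can be stabilized. Changing the score function or the optimizer therefore cannot help (Corollary 3.2).
- The min-max cost is hard to approximate even from a feasible starting gain (Theorem 3.3).
- A sharp, dimension-free inequality between real and complex robustness shows that a polynomial reduction of the radius does make the problem tractable (Theorem 3.4 and Corollary 3.5).

## 2 Background

### 2.1 Robust LQR

A plant is a real matrix $C=[A,B]\in\mathbb R^{n\times(n+m)}$. Under $u=-Kx$ the closed loop is $CW=A-BK$, where $W=[I,\,-K^\top]^\top$. The gain $K$ *stabilizes* $C$ if $CW$ is Schur (discrete time) or Hurwitz (continuous time). Matrix norms are operator norms. For a center $\widehat C$, define the real ball and its *universal stabilizing set* by

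$$\mathcal B_q=\{C:\|C-\widehat C\|\le q\},\qquad \mathcal K_q=\{K: K\text{ stabilizes every }C\in\mathcal B_q\}.$$

In discrete time, let $Q,R,X_0\succ0$ and $x_0\sim\mathcal N(0,X_0)$. The robust LQR problem is

$$\inf_{K\in\mathcal K_q}\phi_q(K),\qquad \phi_q(K)=\max_{C\in\mathcal B_q}J(K,C),\qquad J(K,C)=\mathbb E\sum_{t\ge0}x_t^\top(Q+K^\top RK)x_t. \tag{1}$$

### 2.2 Conformal Calibration

In the conformal formulation, $\widehat C=f(\theta)$ is predicted from a design $\theta$. Given $k$ calibration pairs, the radius $\widehat q$ is the $\lceil(k+1)(1-\alpha)\rceil$-th smallest of the scores $\|C_i-f(\theta_i)\|$. An exchangeable test plant lies in $\mathcal B_{\widehat q}$ with probability at least $1-\alpha$. Any gain in $\mathcal K_{\widehat q}$ therefore stabilizes it with at least that probability.

### 2.3 Small Gain

Let $G_K(z)=W(zI-\widehat CW)^{-1}$. If $K$ stabilizes $\widehat C$ and $q\|G_K\|_\infty<1$, then $K\in\mathcal K_q$. This condition is exact for complex perturbations, and the search for such a gain is a semidefinite program.

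## 3 Methodology

Sections 3.1–3.3 state the lower bounds, Section 3.4 explains the reduction, and Section 3.5 gives the upper bound. The longer proofs are in the Appendix.

### 3.1 Hardness of Universal Stabilization

**Theorem 3.1.** *There is an absolute constant $c>0$ for which the following problem is NP-hard, in both discrete and continuous time. The input consists of*

- *a rational single-input plant $\widehat C$ with $n$ states and $\|\widehat C\|\le2$;*
- *a rational radius $q\in[n^{-1/c},1/n]$;*
- *a Boolean circuit that samples a law $\mathcal P$ on controllable plants in $\mathcal B_q$.*

*The task is to distinguish two cases.*

- **Yes:** $\mathcal K_q\ne\emptyset$.
- **No:** *$\mathcal K_{q^{1+c}}=\emptyset$, and every real gain stabilizes $C\sim\mathcal P$ with probability at most $q^c$.*

In particular, the largest real stability radius achievable by static state feedback is NP-hard to approximate within any factor below $n^c$. Since $1/q$ is polynomial in $n$, running time polynomial in $1/q$ does not help. The proof applies unchanged to Frobenius balls and to the sets $\|\Delta_A\|,\|\Delta_B\|\le q$ used by Dean et al. (2020).

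### 3.2 Consequences for Coverage

One might hope to keep the probabilistic guarantee while avoiding (1). The second half of the No case excludes this.

**Corollary 3.2.** *Fix $\alpha\in(0,1)$. Suppose a learner receives $\widehat C$, $q$, and noiseless samples from a law on $\mathcal B_q$, with the promise that $\mathcal K_q\neq\emptyset$. Exact conformal synthesis from $\lceil1/\alpha\rceil$ samples stabilizes a fresh plant with probability at least $1-\alpha$. Unless NP = RP, no randomized algorithm that outputs a gain in time polynomial in the input size and $1/q$ has this guarantee.*

*Proof.* All scores are at most $q$, so $\mathcal K_{\widehat q}\supseteq\mathcal K_q\ne\emptyset$. This gives the first claim.

For the second, run the algorithm with its time bound on an instance from Theorem 3.1. Draw a fresh plant and test closed-loop stability exactly. The test accepts with probability at least $1-\alpha$ in the Yes case and at most $n^{-c}$ in the No case. The reduction can make $n$ exceed any constant. Thus NP $\subseteq$ BPP, which implies NP = RP. ∎

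### 3.3 Optimization from a Feasible Start

**Theorem 3.3.** *In discrete time, suppose we are given $\widehat C$ and $q$ as in Theorem 3.1, weights $Q,R,X_0$ with eigenvalues in $[n^{-O(1)},n^{O(1)}]$, and a rational gain $K^{(0)}\in\mathcal K_q$. It is NP-hard to decide whether the value of (1) is at most $q^{3/2}$ or at least $q^{1/2}$. Unless NP = RP, no polynomial-time algorithm finds a gain whose robust cost is less than $1/q$ times the optimum.*

Patel et al. (2024, Section 3.6) state a global linear convergence rate, assuming feasible iterates and exact inner maximization. Theorem 3.3 shows that no such scheme can be efficient on all instances, unless NP = RP. We also note that their descent argument bounds $\phi_q(K^{(t+1)})$ from above by the cost at the previous maximizer, whereas maximality gives the opposite inequality.

### 3.4 Overview of the Reduction

With one input, the closed-loop characteristic polynomial is affine in $K$. Linear constraints on $K$ make stabilization hard, as in static output feedback (Appendix A). Our gain is unconstrained, so the uncertainty must create those constraints.

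We do this with a device that we call a *trap* (Appendix B). A trap is a cluster of $d$ barely unstable modes whose input coefficients depend on one real parameter. It can be robustly stabilized with $d+1$ nearby closed-loop poles, but not with $d$. To draw in the extra pole, the gain must make the rest of the return difference nearly vanish at the trap's frequency, for every plant tested. Each further uncertain direction of $B$ then imposes a linear equation on $K$.

One trap is triggered by any small interval of parameters around zero, which gives the gap in radius. Another is triggered by just two parameter values, and many copies of it give the gap in probability. Appendices C–E assemble and analyze the resulting ellipsoid of plants. Appendix F turns it into a round ball.

### 3.5 A Tractable Relaxation

**Theorem 3.4.** *There is an absolute constant $L$ such that, in discrete time and for all $n$, $m$, $\|\widehat C\|\le2$ and $0<q\le1$, every $K\in\mathcal K_q$ satisfies*

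$$\|G_K\|_\infty\le Lq^{-3/2}.$$

*For all small $q$ there is a two-state plant with $\|\widehat C\|\le 2$ and $\mathcal K_q\ne\emptyset$ for which $\inf_K\|G_K\|_\infty=\Omega(q^{-3/2})$.*

The bound does not depend on $\|K\|$. It yields a guarantee for the classical guaranteed-cost program, which minimizes $\operatorname{tr}(PX_0)$ over $K$ and $P\succ0$ subject to

$$(\widehat CWx+w)^\top P(\widehat CWx+w)+x^\top(Q+K^\top RK)x\le x^\top Px+\gamma^2\|w\|^2\quad\text{for all }x,w. \tag{2}$$

By Schur complements, this is a semidefinite program in $(P^{-1},KP^{-1})$.

**Corollary 3.5.** *In the setting of Theorem 3.4, suppose $\mathcal K_q\ne\emptyset$, $I\preceq Q,R\preceq\varkappa I$ and $0<\varepsilon<1$. Set $\gamma^2=\varkappa L^2/(\varepsilon q^3)$ and $q'=\varepsilon q^{3/2}/(L\sqrt\varkappa)$. Then (2) is feasible, and its optimal gain lies in $\mathcal K_{q'}$ and satisfies*

$$\phi_{q'}(K)\le(1-\varepsilon)^{-2}\inf_{\mathcal K_q}\phi_q.$$

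## 4 Related Works

Earlier hardness results in linear control have two main sources. The first is structured uncertainty with many independent parameters, where even the analysis of a fixed controller is NP-hard (Nemirovskii, 1993; Poljak and Rohn, 1993; Braatz et al., 1994). The second is a restriction on the gain. Blondel and Tsitsiklis (1997) treated bounded gains and simultaneous output feedback. Unrestricted static output feedback was recently proved NP-hard by Löfberg (2026), Ahmadi et al. (2026), and Barkai and Shames (2026), and $\exists\mathbb R$-complete by Liu (2026). Neither source is present in (1).

Lemma A.1 is a perturbation-tolerant form of single-input output-feedback hardness. Its method of combining small blocks at separated frequencies appears in Barkai and Shames and in Liu, and we do not claim it as new. The new step is to make unstructured uncertainty enforce the constraints, with polynomial gaps. Topological obstructions to convexifying robust state feedback are given in arXiv:2612.42821, but such obstructions do not by themselves imply hardness.

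The traps build on the description of gain margins by interpolation into a slit plane (Tannenbaum, 1980; Khargonekar and Tannenbaum, 1985). For a disc, a solvable interpolation problem always has a solution of low degree (see Byrnes, Georgiou and Lindquist, 2001). Traps exploit the failure of this property for slit planes. When the controller order is unlimited, rank-one uncertainty admits a convex parameterization (Rantzer and Megretski, 1994).

## 5 Discussion

For static gains in discrete time, a polynomial loss in radius is both necessary and sufficient for tractability, unless P = NP. The best exponent lies between $1+c$ and $3/2$. We have not determined it, and our constant $c$ is small and not explicit. The lower bounds are worst-case statements about the controller class in (1), and they do not cover controllers with memory. Whether memory makes the conformal guarantee efficiently attainable is a natural next question.

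# Appendix

## A Selector Lemma

One-in-three SAT without negations is NP-complete (Garey and Johnson, 1979, LO4). Adding one common new variable to every clause gives the following equivalent problem. Given four-element subsets of $\{1,\dots,v\}$, is there a *balanced signing*, that is, a vector $\varsigma\in\{\pm1\}^v$ with sum zero on each subset?

**Conventions.** Let $N$ be the least power of two exceeding $v$, the number of subsets, and a large absolute constant. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and "poly" denotes a bound $N^{O(1)}$. The parameters $\sigma,\epsilon,\vartheta,\tau_0,h,q$ are fixed in this order, each as $N^{-j}$ for a sufficiently large absolute integer $j$. An exponent in poly may depend only on parameters already fixed.

We write $\mathbb C_+=\{\operatorname{Re}s>0\}$, and "the axis" is the imaginary axis. Norms of polynomials are Euclidean norms of their coefficients. Continuity of roots gives the following principle.

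**(H)** If $p,\tilde p$ are monic of equal degree, $p$ is Hurwitz, and $|\tilde p-p|<|p|$ on the axis, then $\tilde p$ is Hurwitz.

Put $\mu=N^{-2}$ and $w_0=i/(3\sqrt3)$. For an absolute rational $\eta\in(0,1/2)$ chosen below, let $X$ consist of the points

$$x_{j,l}=ij+\mu(l-\eta),\qquad 1\le j\le v,\quad l\in\{-1,0,1\}.$$

Let $\mathcal T\subset\mathbb Z^X$ consist of the vectors $e_{j,\pm1}-4e_{j,0}$ and, for each given subset, the sum of $e_{j,0}$ over that subset. Then $|\mathcal T|\le2N$, and $\|t\|_1\le5$ for $t\in\mathcal T$. For $\gamma\in\mathbb C$ and $\kappa\in\mathbb C^X$, define

$$\varphi_{\gamma,\kappa}(s)=\gamma+\sum_{x\in X}\frac{\mu\kappa_x}{s-x}.$$

For a signing $\varsigma$, let $\kappa^\varsigma_{j,\cdot}=\varsigma_jw_0(4,1,4)$ and $\varphi^\varsigma=\varphi_{1,\kappa^\varsigma}$.

**Lemma A.1.** *There are absolute $\eta,c_0>0$ with the following properties.*

*(a) For every signing, $\varphi^\varsigma(s)\prod_x(s-x)$ is Hurwitz and $|\varphi^\varsigma|=\Omega(1)$ on the axis. If $\varsigma$ is balanced, then $\kappa^\varsigma\cdot t=0$ for all $t\in\mathcal T$.*

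*(b) Suppose $\max(|\gamma|,\|\kappa\|_\infty)=1$ and $|\kappa\cdot t|\le c_0$ for all $t\in\mathcal T$. Let $E$ be analytic with $|E|\le c_0$ on $|s|\le2N$. If $(\varphi_{\gamma,\kappa}+E)\prod_x(s-x)$ has no zero in that disc with $\operatorname{Re}s>0$, then a balanced signing exists.*

*Proof.* Use the local coordinates $\zeta_j=(s-ij)/\mu+\eta$, so that $\mu/(s-x_{j,l})=1/(\zeta_j-l)$. We need two identities:

$$g(\zeta):=\frac4{\zeta+1}+\frac1\zeta+\frac4{\zeta-1}=\frac{9\zeta^2-1}{\zeta^3-\zeta},$$

$$p_{\gamma,w}:=(\zeta^3-\zeta)(\gamma+wg)=\tfrac12\big(\gamma+\tfrac w{w_0}\big)\big(\zeta+\tfrac i{\sqrt3}\big)^3+\tfrac12\big(\gamma-\tfrac w{w_0}\big)\big(\zeta-\tfrac i{\sqrt3}\big)^3.$$

(b) The map $(\zeta-i/\sqrt3)/(\zeta+i/\sqrt3)$ sends $\mathbb C_+$ onto the open lower half-plane, which contains a cube root of every nonzero number. So $p_{\gamma,w}$ has a root in $\mathbb C_+$ unless $w=\pm w_0\gamma$. Consider the compact set

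$$\mathcal Z=\Big\{(\gamma,w):\ \tfrac15\le\max(|\gamma|,|w|)\le1,\ \ \min_\pm|w\mp w_0\gamma|\ge\tfrac14|w_0\gamma|\Big\}.$$

Rouché's theorem and compactness give absolute $\eta,c_1>0$ such that, for $(\gamma,w)\in\mathcal Z$, every analytic function within $c_1$ of $p_{\gamma,w}$ on $|\zeta|\le1/c_1$ has a zero there with $\operatorname{Re}\zeta>\eta$.

Put $w_j=\kappa_{j,0}$. On $|\zeta_j|\le1/c_1$,

$$(\zeta_j^3-\zeta_j)(\varphi_{\gamma,\kappa}+E)=p_{\gamma,w_j}(\zeta_j)+O(c_0+1/N).$$

For small $c_0$, it follows that $(\gamma,w_j)\notin\mathcal Z$ for every $j$.

By the normalization, some $j$ has $\max(|\gamma|,|w_j|)\ge1/5$. For that $j$ we get $|w_j|<\frac54|w_0\gamma|<|\gamma|$, so $|\gamma|\ge1/5$. Hence every $w_j/(w_0\gamma)$ is within $1/4$ of a sign $\varsigma_j$. On each subset, $|\sum\varsigma_j|\le1+O(c_0)<2$. The sum is even, so it is zero.

(a) Compare $\varphi^\varsigma=1+\sum_j\varsigma_jw_0g(\zeta_j)$ with

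$$\prod_j\big(1+\varsigma_jw_0g(\zeta_j)\big)=\prod_j\frac{(\zeta_j+\varsigma_ji/\sqrt3)^3}{\zeta_j^3-\zeta_j}.$$

The zeros of this product have $\operatorname{Re}s=-\mu\eta$. On the axis, $\operatorname{Re}\zeta_j=\eta$. There the factor with $ij$ nearest to $s$ has modulus between two positive constants, and every other $g(\zeta_j)$ is $O(\mu)$. So the product has modulus $\Omega(1)$ and differs from $\varphi^\varsigma$ by $O(1/N)$. Now apply (H). The last claim of (a) is immediate. ∎

## B Traps

**Definition.** Let $Y\subset[-1,1]$ contain $0$ and a nonzero point. A *trap for $Y$* consists of distinct nodes $r_1,\dots,r_d>0$ and a strictly proper complex rational function $\psi$, with monic Hurwitz denominator $\chi$ of degree $d+1$, such that:

- **(T1)** $y\psi(\zeta)\ne1$ whenever $\operatorname{Re}\zeta\ge0$ and $y\in[-1,1]$.
- **(T2)** No rational function $T$ of degree at most $d$ is analytic in $\mathbb C_+$, agrees with $\psi$ at every $r_l$, and satisfies $yT\ne1$ throughout $\mathbb C_+$ for all $y\in Y$.

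**Lemma B.1.** *There is a fixed trap with $d=3$ for $Y=\{0,y_*\}$, where $y_*\in(0,1)$ is rational. For all large real $N$ there is a trap with $d=4$ for $Y=[-1/N,1/N]$.*

*Proof.* Let $\beta(\zeta)=H\zeta/(1+\zeta)^2$. On $\operatorname{Re}\zeta\ge0$ we have $\operatorname{Re}\beta\ge|\beta|^2/H$ and $|\beta|\le H\min(|\zeta|,1/|\zeta|)$. We also use

$$\max(r,|z|)\le|r-z|\le2\max(r,|z|)\qquad(r>0,\ \operatorname{Re}z\le0). \tag{3}$$

The upper bound in (3) holds for every $z$.

*The two-point trap.* Take $H=2^{25}$, the nodes $1/H,1,H$, and $\psi_*=1-(1+\beta)^{-2}$. The denominator of $\psi_*$ is $(\zeta^2+(H+2)\zeta+1)^2$.

On the closed right half-plane, including infinity, $(1+\beta)^{-2}$ has modulus at most one and avoids $(-\infty,0]$. So the compact range of $\psi_*$ misses the real rays $|t|\ge1$. Thus $\psi=\psi_*/y_*$ satisfies (T1) for a rational $y_*<1$ close to one.

Suppose $T$ violates (T2). Then $V=1-y_*T$ has degree at most three and has no zeros or poles in $\mathbb C_+$. Interpolation gives $V(H^{\pm1})\ge1/4$ and $0<V(1)\le16/H^2$. Therefore

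$$V(1/H)V(H)/V(1)^2\ge2^{-12}H^4.$$

By (3), $|1/H-z||H-z|/|1-z|^2\in[1/4,4H]$ whenever $\operatorname{Re}z\le0$. Factoring $V$ bounds the same ratio above by $(16H)^3=2^{12}H^3$. This contradicts the choice of $H$.

*The interval trap.* Take $H=N^2$ and $r_l=H^{4(l-1)}$ for $l=1,\dots,4$. Define

$$\beta_1=\frac H{1+\zeta},\qquad\beta_2=\beta(\zeta/r_2),\qquad\beta_3=\beta(\zeta/r_3),\qquad\psi=i(\beta_1-\beta_2+\beta_3).$$

The denominator is $(\zeta+1)(\zeta+r_2)^2(\zeta+r_3)^2$. On $\operatorname{Re}\zeta\ge0$ we have $\operatorname{Re}\beta_1\ge|\beta_1|^2/H$ and $|\beta_1|\le H/|\zeta|$.

If all $|\beta_l|<1/4$, then $|\psi|<1$. If some $|\beta_l|\ge1/4$, the modulus bounds make the other two at most $4/H^2$. In that case $|\operatorname{Im}\psi|\ge1/(16H)-8/H^2>0$. This proves (T1).

Suppose $T$ violates (T2), so that it omits the real rays $|t|\ge N$. Its values at $r_1,\dots,r_4$ are $iH/2,\,-iH/4,\,iH/4,\,0$, each up to $o(1)$. Hence $T$ is real at some $u_1\in(r_1,r_2)$ and some $u_2\in(r_2,r_3)$.

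The functions $\pi\pm\arg\frac{N+T}{N-T}$ are positive and harmonic in $\mathbb C_+$, and they equal $\pi$ at $u_j$. By Harnack's inequality they are at least $\pi/2$ on $|\zeta-u_j|\le u_j/3$. That is, $|T|\le N$ on those discs.

Write $V=T-T(r_4)=a\prod(\zeta-z)/\prod(\zeta-z')$ in lowest terms, and set

$$\tau(r)=|a|\prod\max(r,|z|)\Big/\prod\max(r,|z'|).$$

By (3), $\tau(r_l)\ge|V(r_l)|/16\ge N^2/100$ for $l\le3$.

Next apply Jensen's formula on $|\zeta-u_j|=u_j/3$. Using (3) for the poles and $\max(|u_j-z|,u_j/3)\ge\max(u_j,|z|)/4$ for the zeros, we get $\tau(u_j)\le8^4(N+1)$.

Thus $\tau$ falls, rises, falls and rises along $r_1<u_1<r_2<u_2<r_3$. The slope of $\log\tau$ against $\log r$ is the number of zeros minus the number of poles of modulus below $r$. Each passage from a negative to a positive slope requires two zeros. So $V$ has four zeros of modulus below $r_3$, and a fifth at $r_4$. But $V$ is nonzero and has degree at most four. ∎

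**Lemma B.2.** *There is $\Gamma=\mathrm{poly}$ such that both traps have the following properties.*

*(a) For $\operatorname{Re}\zeta\ge0$ and $y\in[-1,1]$, we have $|1-y\psi(\zeta)|\ge1/\Gamma$ and $|\chi(\zeta)|\ge(1+|\zeta|)^{d+1}/\Gamma$. For every complex $\zeta$ with $|\zeta|\ge\Gamma$, we have $|\psi(\zeta)|\le\Gamma/|\zeta|$.*

*(b) Let $p_0,p_1$ be polynomials of degree at most $d$ with $\|(p_0,p_1)\|=1$ and $p_1(r_l)=\psi(r_l)p_0(r_l)$ for all $l$. Then for some $y\in Y$, every analytic function within $1/\Gamma$ of $p_0-yp_1$ on $|\zeta|\le\Gamma$ has a zero there with positive real part.*

*Proof.* First fix $N$. Part (a) holds for large $\Gamma$ by compactness.

For (b), we claim that for some $y\in Y$ the polynomial $p_0-yp_1$ is nonzero and has a root in $\mathbb C_+$. If $p_0=0$, then $p_1$ is a nonzero multiple of $\prod(\zeta-r_l)$, and any $y\ne0$ works. If $p_0\ne0$ has a root in $\mathbb C_+$, take $y=0$. Otherwise apply (T2) to $T=p_1/p_0$. The resulting polynomial is nonzero at $r_1$ by (T1).

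For large $\Gamma$ there is therefore a closed disc in $\mathbb C_+\cap\{|\zeta|<\Gamma\}$ that contains a root of $p_0-yp_1$ and on whose boundary $|p_0-yp_1|>1/\Gamma$. By Rouché's theorem, this disc condition implies (b) and is open in $(p_0,p_1)$. By compactness, one $\Gamma$ serves all pairs.

Both (a) and the disc condition for all pairs are first-order statements about the real numbers $(N,\Gamma)$, and both are monotone in $\Gamma$. By Tarski–Seidenberg, the infimum of the admissible $\Gamma$ is a finite semialgebraic function of $N$. Every semialgebraic function on a half-line is eventually bounded by a power of its argument (Bochnak, Coste and Roy, 1998, Proposition 2.6.1). ∎

## C The Plant Family

For $a=0,\dots,N$, *site $a$* has frequency $\omega_a=(a+1)N^2$. Site $0$ carries the interval trap, and the other sites carry the two-point trap. Write $\psi_a,\chi_a,Y_a$ for the data of site $a$. Each site has six *slots*, namely the frequencies $\rho=\omega_a+1,\dots,\omega_a+6$.

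Let $\sigma\le N^{-2}$ and $\epsilon$ be small, and put $\lambda=\epsilon^2$. The node set $Z$ consists of the following points and their conjugates:

- *trap nodes* $i\omega_a+\lambda r_l$ and a *spare node* $i\omega_a+1$, for each site;
- *selector nodes* $i\rho+\epsilon x$ with $x\in X$, for each slot;
- for Theorem 3.3 only, an *idle node* $i\rho-1$ for each slot.

The state space is $\{x\in\mathbb C^Z:x_{\bar z}=\overline{x_z}\}$. We identify it with $\mathbb R^n$ through the real and imaginary parts at the nodes with $\operatorname{Im}z>0$. Thus $N\le n=|Z|=O(N^2)$.

Let $A$ be multiplication by $z$. Every real gain has the form $Kx=\sum_zk_zx_z$ with $k_{\bar z}=\overline{k_z}$. For an input vector $b$,

$$\det(sI-A+bK)=\Pi(s)F_b(s),\qquad\Pi(s)=\prod_z(s-z),\qquad F_b(s)=1+\sum_z\frac{k_zb_z}{s-z}.$$

Write $U^\#(s)=\overline{U(\bar s)}$ for any rational function $U$. Let $T_a=U_a+U_a^\#$, where $U_a(s)=\psi_a((s-i\omega_a)/\lambda)$. For $t\in\mathcal T$, let $t^\rho$ be the vector equal to $t_x$ at the node $i\rho+\epsilon x$ and at its conjugate, and zero elsewhere. For $(\delta,\xi)$ in the real Euclidean unit ball $\mathbb B$, define

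$$b(\delta,\xi)_z=1-\sum_a\delta_aT_a(z)+\sigma\sum_{\rho,t}\xi_{\rho,t}\,t^\rho_z,\qquad g_{\rho,t}(s)=\sum_z\frac{k_zt^\rho_z}{s-z}.$$

The matrix $A$ and the affine map $b$ are rational and computable in polynomial time. By Lemma B.2(a),

$$b_z=1-\delta_a\psi_a(r_l)+O(\lambda\,\mathrm{poly})\ \text{ at }z=i\omega_a+\lambda r_l,\qquad b_z=1+O(1/N)\ \text{ at non-trap nodes}. \tag{4}$$

In particular, no $b_z$ vanishes. The nodes are distinct, so $(A,b)$ is controllable.

Finally, define a law $\mathcal Q$ on $(\delta,\xi)$. Choose $a$ uniformly from $\{1,\dots,N\}$ and set $\delta=y_*e_a$. Choose the coordinates of $\xi$ independently and uniformly from $N^{-3}\{1,\dots,N\}$. Since $\|\xi\|=O(1/N)$ and $y_*<1$, this law is supported in $\mathbb B$.

## D Construction of Stabilizing Gains

Call $K$ *good* if $\|K\|\le\mathrm{poly}$ and, for every $(\delta,\xi)\in\mathbb B$, the matrix $A-b(\delta,\xi)K$ is Hurwitz with resolvent norm at most $(N/\epsilon)^{O(1)}$ on the axis.

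**Lemma D.1.** *One can fix $\sigma$ so that the following hold for all sufficiently small $\epsilon$.*

*(i) If a balanced signing exists, there is a good gain. It vanishes on the idle nodes if they are present.*

*(ii) If idle nodes are present, a good rational gain can be computed in polynomial time for every instance.*

*Proof.* In case (i), let $\varsigma$ be balanced and put $\Lambda_\rho=1$. In case (ii), let $\varsigma$ be arbitrary and put $\Lambda_\rho(s)=(s-i\rho+\epsilon)/(s-i\rho+1)$. With $\zeta=(s-i\omega_a)/\lambda$, define

$$\Psi_a=\frac{\lambda\chi_a(\zeta)}{(\lambda\zeta-1)\prod_l(\zeta-r_l)},\qquad\Phi_\rho=\Lambda_\rho(s)\,\varphi^\varsigma\Big(\frac{s-i\rho}\epsilon\Big),\qquad F=\prod_a\Psi_a\Psi_a^\#\prod_\rho\Phi_\rho\Phi_\rho^\#.$$

Then $\Pi F$ is a monic Hurwitz polynomial of degree $n$. Let $k_z$ be the residue of $F$ at $z$.

The factors $\chi_a$ cancel the poles of $T_a$. So $FT_a$ is strictly proper with at most simple poles, all in $Z$, and it equals $\sum_zk_zT_a(z)/(s-z)$. Consequently

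$$F_{b(\delta,\xi)}=F\cdot\Big(1-\sum_a\delta_aT_a\Big)+\sigma\sum_{\rho,t}\xi_{\rho,t}\,g_{\rho,t}. \tag{5}$$

At any $s$ with $\operatorname{Re}s\ge0$, all but at most one of the functions $U_a,U_a^\#$ are $O(\lambda\Gamma)$. Hence $|1-\sum_a\delta_aT_a|\ge1/(2\Gamma)$ there. So $\Pi$ times the first term of (5) is monic and Hurwitz.

*Lower bounds on $F$.* Each factor of $F$ is $1+O(1/r)$ at distance $r\ge2$ from its center $\pm i\omega_a$ or $\pm i\rho$. At any point, the factors other than the seven belonging to the nearest site (or conjugate site) therefore have product $1+O(1/N)$. Inspecting those seven factors at the nodes gives $|k_z|\le\mathrm{poly}$. On the axis, Lemmas A.1(a) and B.2(a) give:

- $|F|\ge\lambda/\mathrm{poly}$ within distance $1/2$ of a point $\pm i\omega_a$;
- elsewhere, $|F|\ge1/\mathrm{poly}$ in case (i) and $|F|\ge\epsilon/\mathrm{poly}$ in case (ii).

*Upper bounds on $g_{\rho,t}$.* At $z=i\rho+\epsilon x$ we have $k_z=\epsilon\mu\kappa^\varsigma_xV(z)$, where $V(s)=F(s)/\varphi^\varsigma((s-i\rho)/\epsilon)$. The function $V$ is analytic and $O(1)$ on $|s-i\rho|\le1/4$. In case (ii), the factor $\Lambda_\rho$ gives $V(z)=O(\epsilon N)$.

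On the axis, $|s-z|\ge\epsilon\mu\eta$. So $g_{\rho,t}=O(1)$ in case (i), and $g_{\rho,t}=O(\epsilon N)$ in case (ii).

Within distance $1/2$ of $\pm i\omega_a$ we have $|s-z|\ge1/4$, and the bound improves to $g_{\rho,t}=O(\epsilon^2)=O(\lambda)$. In case (ii) this is direct. In case (i), $V(z)/(s-z)$ is constant over the slot up to $O(\epsilon N)$, and the constant part cancels because $\kappa^\varsigma\cdot t=0$. The conjugate nodes behave in the same way.

*Conclusion.* In both cases $|g_{\rho,t}|\le\mathrm{poly}\cdot|F|$ on the axis, with an exponent independent of $\sigma$ and $\epsilon$. Fix $\sigma$ so that the second term of (5) is at most half the first in modulus. Then (H) gives stability, and $|F_b|\ge\lambda/\mathrm{poly}$ on the axis.

Every node has $|\operatorname{Re}z|\ge\lambda/\mathrm{poly}$. The resolvent bound now follows from

$$(sI-A+bK)^{-1}=(sI-A)^{-1}-(sI-A)^{-1}bK(sI-A)^{-1}/F_b(s).$$

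In case (ii) the residues are explicit, and this bound lets us round them to rationals. ∎

## E Decoding a Stabilizing Gain

**Lemma E.1.** *One can fix $\epsilon$ so that the following holds. Let $K$ be any real gain with $|k_z|\le\lambda$ at every idle node, if there are any. Put*

$$\mathcal D=\{(\delta,\xi)\in\mathbb B: A-b(\delta,\xi)K\text{ is Hurwitz}\}.$$

*If $\mathcal D\supseteq(2/N)\mathbb B$, or if $\mathcal Q(\mathcal D)>2/N$, then a balanced signing exists.*

*Proof.* We write $b\in\mathcal D$ for the corresponding input vectors. The gain may be arbitrarily large, so we first measure its size.

Write $k_{i\rho+\epsilon x}=\epsilon\mu\kappa^\rho_x$. The terms of $F_b$ from the trap and spare nodes near $i\omega_a$ sum to $(P_{a,b}/D_a)(s-i\omega_a)$, where

$$D_a(s)=(s-1)\prod_l(s-\lambda r_l),\qquad\deg P_{a,b}<\deg D_a\le5.$$

Let $\nu<\infty$ be the supremum of $1$, $\|\kappa^\rho\|_\infty$ and $\|P_{a,b}\|$ over all $\rho$, $a$ and $b\in\mathcal D$.

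*Step 1: a trap forces the rest of $F_b$ to be small.* Let $F_b^\circ$ be $F_b$ with the terms at the nodes $i\omega_a+\lambda r_l$ removed. Put $\gamma_a(b)=F_b^\circ(i\omega_a)$, which is affine in $b$.

For $b\in\mathcal D$, the function $F_b^\circ$ is analytic and $O(\nu)$ on $|s-i\omega_a|\le1/2$. Indeed, the residue at the spare node is $O(\nu)$. The remaining trap and spare terms total $O(\nu/N)$, the selector terms total $O(\epsilon\nu)$, and the idle terms total $O(N\lambda)$.

Suppose an affine map $y\mapsto(\delta(y),\xi(y))$ with $\delta_a(y)=y$ sends $Y_a$ into $\mathcal D$. Write $b(y)$ for its input vectors. We claim that

$$|\gamma_a(b(y))|\le\lambda\nu\,\mathrm{poly}\qquad(y\in Y_a). \tag{6}$$

Let $k_l$ be the gain at $i\omega_a+\lambda r_l$, and define $p_0,p_1$ by

$$p_0-yp_1=\prod_l(\zeta-r_l)\cdot\Big[\gamma_a(b(y))+\sum_l\frac{k_l\,(1-y\psi_a(r_l))}{\lambda(\zeta-r_l)}\Big].$$

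Then $p_1(r_l)=\psi_a(r_l)p_0(r_l)$ and $|k_l|/\lambda\le\mathrm{poly}\cdot\|p_0\|$.

For $y\in Y_a$, the function $\prod_l(\zeta-r_l)\,F_{b(y)}(i\omega_a+\lambda\zeta)$ is analytic on $|\zeta|\le\Gamma$. It has no zero there with positive real part, since such a zero would give an unstable eigenvalue. By (4) and Cauchy's estimate for $F_b^\circ$, it differs from $p_0-yp_1$ by at most $\lambda\,\mathrm{poly}\cdot(\nu+\|(p_0,p_1)\|)$. Lemma B.2(b), after rescaling, gives

$$\|(p_0,p_1)\|\le\lambda\,\mathrm{poly}\cdot\big(\nu+\|(p_0,p_1)\|\big).$$

For small $\epsilon$ this yields $\|(p_0,p_1)\|\le\lambda\nu\,\mathrm{poly}$. Since $\gamma_a(b(y))$ is the coefficient of $\zeta^d$ in $p_0-yp_1$, (6) follows.

*Step 2: the linear constraints hold in every slot.* We find a site $a$ with the following property. For each $(\rho,t)$, the bound (6) holds at two parameters that differ only in $\xi_{\rho,t}$, and by at least $N^{-3}$.

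If $\mathcal D\supseteq(2/N)\mathbb B$, take $a=0$ and the maps $y\mapsto(ye_0,0)$ and $y\mapsto(ye_0,e_{\rho,t}/N)$.

If $\mathcal Q(\mathcal D)>2/N$, the conditional probabilities of $\mathcal D$ given the site sum to more than two. So some site $a$ has conditional probability above $1/N$, and another site $a'$ has positive conditional probability. A subset of the $\xi$-grid with density above $1/N$ contains, for each coordinate, two points that differ only in that coordinate. Join each of these two points affinely to a point of $\mathcal D$ with $\delta=y_*e_{a'}$. The endpoints have $\delta_a=y_*$ and $\delta_a=0$, so Step 1 applies.

Subtracting the two values of $\gamma_a$ gives $|g_{\rho,t}(i\omega_a)|\le\lambda\nu\,\mathrm{poly}$, since $\sigma$ is already fixed. With $w=\kappa^\rho\cdot t$,

$$g_{\rho,t}(i\omega_a)=\epsilon\mu\Big[\frac w{i(\omega_a-\rho)}+\frac{\bar w}{i(\omega_a+\rho)}+O(\epsilon N\nu)\Big].$$

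The numbers $|\omega_a-\rho|<\omega_a+\rho$ are positive integers of size $O(N^3)$. So the first two terms have a sum of modulus at least $|w|/\mathrm{poly}$. As $\lambda=\epsilon^2$, we obtain

$$|\kappa^\rho\cdot t|\le\epsilon\nu\,\mathrm{poly}\qquad\text{for all }\rho,t. \tag{7}$$

*Step 3: some slot has size comparable to $\nu$.* Let $\gamma_{\rho,b}$ be the value at $i\rho$ of one plus all trap and spare terms of $F_b$. We claim that some $\rho$ and some $b\in\mathcal D$ satisfy

$$\max\big(|\gamma_{\rho,b}|,\|\kappa^\rho\|_\infty\big)=\Omega(\nu).$$

This is clear if some $\|\kappa^\rho\|_\infty\ge\nu/2$. Otherwise choose $a$ and $b\in\mathcal D$ with $\max(1,\|P_{a,b}\|)\ge\nu/2$. The polynomial $D_a+P_{a,b}$ is monic and $\|D_a\|=O(1)$, so its norm is $\Omega(\nu)$. Its degree is at most five, so it has modulus $\Omega(\nu)$ at one of $i,2i,\dots,6i$. At that point $D_a=O(1)$, and the remaining trap and spare terms contribute $O(\nu/N)$. This proves the claim.

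For this $\rho$ and $b$, put $\kappa'_x=\kappa^\rho_x\,b_{i\rho+\epsilon x}$. On $|s|\le2N$,

$$F_b(i\rho+\epsilon s)=\varphi_{\gamma_{\rho,b},\,\kappa'}(s)+E(s),$$

where $E$ is analytic and $O(\epsilon N\nu)$. By (4) and (7), we can fix $\epsilon$ so that $|E|$ and every $|\kappa'\cdot t|$ are $O(\nu/N)$. Divide by $\max(|\gamma_{\rho,b}|,\|\kappa'\|_\infty)=\Omega(\nu)$. Since $\Pi F_b$ is Hurwitz, Lemma A.1(b) gives a balanced signing. ∎

## F Passage to the Operator-Norm Ball

*Proof of Theorem 3.1.* Omit the idle nodes. Write $b(\delta,\xi)=b_0+\Sigma\binom\delta\xi$, where $\|\Sigma\|\le\mathrm{poly}$.

Choose $\vartheta$ so that, for every good $K$ and every $(\delta,\xi)\in\mathbb B$, the matrix $A-b(\delta,\xi)K+E$ is Hurwitz for all complex $E$ with $\|E\|\le3\vartheta$. For $\|E\|\le2\vartheta$, its eigenvalues have real part below $-\vartheta$ and modulus at most poly. So for small $h$,

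$$I+h\big(A-b(\delta,\xi)K+E\big)\text{ is Schur whenever }\|E\|\le2\vartheta. \tag{8}$$

Choose $\tau_0$ with $2\tau_0\|K\|\le\vartheta$ for all good $K$. By rounding a matrix square root, compute a rational $n\times n$ matrix $S$ with

$$\Sigma\Sigma^\top+\tau_0^2I\preceq SS^\top\preceq\Sigma\Sigma^\top+4\tau_0^2I.$$

Then $\|S^{\pm1}\|\le\mathrm{poly}$ and $\|S^{-1}\Sigma\|\le1$. Comparing support functions shows that every $Su$ with $\|u\|\le1$ lies within $2\tau_0$ of $\Sigma\mathbb B$.

Let $\iota=1$ in discrete time and $\iota=0$ in continuous time. Define

$$\widehat A=\iota I+hS^{-1}AS,\qquad\widehat B=qS^{-1}b_0,\qquad\widehat K=(h/q)KS.$$

The map $K\mapsto\widehat K$ is a bijection. For small $h$ and $q$, the center $\widehat C=[\widehat A,\widehat B]$ has norm at most two. The closed loop of a perturbed plant satisfies

$$S\big[\widehat A+\Delta_A-(\widehat B+\Delta_B)\widehat K\big]S^{-1}=\iota I+h\big[A-(b_0+S\Delta_B/q)K\big]+S\Delta_AS^{-1}. \tag{9}$$

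Fix $q=N^{-j}\le1/n$ with $q\|S\|\|S^{-1}\|\le h\vartheta/2$.

If a balanced signing exists, take the gain of Lemma D.1(i). For $\|\Delta_A\|,\|\Delta_B\|\le q$, the right side of (9) equals $\iota I+h(A-b(\delta,\xi)K+E)$ for some $(\delta,\xi)\in\mathbb B$ and some $\|E\|\le3\vartheta/2$. It is therefore stable, and $\widehat K\in\mathcal K_q$.

Now let $C(\delta,\xi)=[\widehat A,\ qS^{-1}b(\delta,\xi)]$. This plant is controllable and lies within $q\|(\delta,\xi)\|$ of $\widehat C$. Let $\mathcal P$ be its law under $\mathcal Q$. By (9), in either time setting, $\widehat K$ can stabilize $C(\delta,\xi)$ only if $A-b(\delta,\xi)K$ is Hurwitz.

If no balanced signing exists, Lemma E.1 shows that $\mathcal K_{2q/N}=\emptyset$ and that every gain succeeds under $\mathcal P$ with probability at most $2/N$. Take $c=1/(2j)$. Then $q^c=N^{-1/2}\ge2/N$ and $q\ge n^{-1/c}$, as required. ∎

*Proof of Theorem 3.3.* Repeat the construction with idle nodes and $\iota=1$. Lemma D.1(ii) supplies $K^{(0)}\in\mathcal K_q$. Let $\mathsf P$ be the orthogonal projection onto the idle coordinates, and set

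$$Q=q^2S^\top S,\qquad R=(q/h)^2,\qquad X_0=S^{-1}(\mathsf P+q^2I)S^{-\top}.$$

In the coordinates of (9), the stage cost is $q^2\|x\|^2+|Kx|^2$ and the initial covariance is $\mathsf P+q^2I$.

If no balanced signing exists, Lemma E.1 forces $\|K\mathsf P\|>\lambda$ for every feasible gain. The first stage alone then costs at least $\lambda^2$.

If one exists, take the gain of Lemma D.1(i), which has $K\mathsf P=0$. Write (9) as $M=M_0+S\Delta_AS^{-1}$. By (8), both $M$ and $M_0$ remain Schur under complex perturbations of norm $h\vartheta/2$. So their resolvents have norm at most $2/(h\vartheta)$ on the unit circle.

The range of $\mathsf P$ is invariant under $M_0$, so $K(zI-M_0)^{-1}\mathsf P=0$. The resolvent identity then gives $\|K(zI-M)^{-1}\mathsf P\|\le q\,\mathrm{poly}$ on the unit circle. By Parseval's identity, $\phi_q(\widehat K)\le q^2\,\mathrm{poly}$, where poly is independent of $q$.

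Choose $q$ small enough that $q^2\,\mathrm{poly}\le q^{3/2}$ and $\lambda^2\ge q^{1/2}$. One exponent $j$ can serve both theorems. This proves the decision claim.

For the search claim, test whether the returned gain has $\|K\mathsf P\|\le\lambda$ and stabilizes a fresh sample from $\mathcal P$. A feasible gain of cost below $q^{1/2}$ always passes. If no balanced signing exists, Lemma E.1 shows that any gain passes with probability at most $2/N$. So an efficient algorithm would give NP $\subseteq$ BPP. ∎

## G Analysis of the Relaxation

*Proof of Theorem 3.4.* Write $G=G_K$ and $E=[I,0]$. Then $(zE-\widehat C)G=I$ and $G'=-GEG$. Since $K\in\mathcal K_q$,

$$\det(I-\Delta G(z))\ne0\qquad\text{for all }|z|\ge1\text{ and all real }\Delta\text{ with }\|\Delta\|\le q. \tag{10}$$

*Step 1: a bound off the circle.* For real unit vectors $u,v$, (10) shows that $T=qu^\top Gv$ omits the real rays $|t|\ge1$. So $V=\sqrt{(1+T)/(1-T)}$, as a function of $s=(z-1)/(z+1)$, maps $\mathbb C_+$ into itself and is real for $s>0$.

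Every such function satisfies $|\arg V(s)|\le|\arg s|$. This is Brune's classical inequality for positive real functions. Therefore

$$|T|=\frac{|V-1/V|}{|V+1/V|}\le\frac1{\cos\arg V}\le\frac{|s|}{\operatorname{Re}s}=\frac{|z^2-1|}{|z|^2-1}.$$

Treating $\operatorname{Re}G$ and $\operatorname{Im}G$ separately, we get

$$\|G(z)\|\le\frac2q\Big(1+\frac{2|\operatorname{Im}z|}{|z|^2-1}\Big)\qquad(|z|>1). \tag{11}$$

*Step 2: $G(z)$ is nearly a multiple of a real matrix.* Fix $|z|\ge1$. For a complex vector $y$, put $\ell(y)=\min_\theta\|\operatorname{Im}(e^{-i\theta}y)\|$. This is the second singular value of $[\operatorname{Re}y,\operatorname{Im}y]$.

Suppose $\|w\|=1$ and $y=Gw$ has $\ell(y)\ge1/q$. Then the real matrix $\Delta=[\operatorname{Re}w,\operatorname{Im}w][\operatorname{Re}y,\operatorname{Im}y]^+$ has norm at most $q$ and satisfies $\Delta Gw=w$. This contradicts (10). So $\ell(Gw)<1/q$ for every unit vector $w$. The same holds for $G^\top$, which also satisfies (10).

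Split off the leading singular triple, writing $G=\sigma_1uv^\top+G_2$. If $G_2\ne0$, the span of the first two left singular vectors contains some $y=Gw$ with $\|w\|=1$ and $y^\top y=0$. For this vector, $\ell(y)=\|y\|/\sqrt2\ge\|G_2\|/\sqrt2$. Thus $\|G_2\|\le\sqrt2/q$.

Also $G\bar v=\sigma_1u$ and $G^\top\bar u=\sigma_1v$, so $\ell(u),\ell(v)\le1/(q\sigma_1)$. Hence for some $\theta$,

$$\widetilde G:=e^{-i\theta}G=X+iY,\qquad X,Y\text{ real},\qquad\|Y\|\le4/q.$$

*Step 3: a derivative bound.* Let $1\le|z|\le2$ and $\operatorname{Im}z\ne0$. The imaginary part of $(zE-\widehat C)\widetilde G=e^{-i\theta}I$ reads

$$(\operatorname{Im}z)EX+\big((\operatorname{Re}z)E-\widehat C\big)Y=-(\sin\theta)I.$$

So $\|E\widetilde G\|=O(1/(q|\operatorname{Im}z|))$. The resolvent identity $\overline G-G=(z-\bar z)\overline GEG$ gives $\|\overline GEG\|\le\|G\|/|\operatorname{Im}z|$. Since $\widetilde GE\widetilde G=\overline GEG+2iYE\widetilde G$, we obtain

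$$\|G'(z)\|\le\frac{\|G\|_\infty+O(q^{-2})}{|\operatorname{Im}z|}. \tag{12}$$

Let $z_0$ on the unit circle attain $\|G\|_\infty$. If $z_0=\pm1$, then (11) along the real axis gives $\|G\|_\infty\le2/q$. Otherwise integrate (12) from $z_0$ to $(1+x)z_0$, where $x=|\operatorname{Im}z_0|\sqrt q/2$, and use (11) at the endpoint:

$$\|G\|_\infty\le O(q^{-3/2})+\tfrac{\sqrt q}2\big(\|G\|_\infty+O(q^{-2})\big).$$

Since $\sqrt q/2\le1/2$, the upper bound follows.

*Sharpness.* For $q\le1/20$, take

$$\widehat A=\begin{pmatrix}1-8q&1\\-4q&1-8q\end{pmatrix},\qquad\widehat B=0.$$

Any real $M$ with $\|M-\widehat A\|\le q$ satisfies $0<\det M\le(1-7q)^2+5q(1+q)<1$ and $\det(I\pm M)>0$. So $M$ is Schur, and $0\in\mathcal K_q$.

The eigenvalues of $\widehat A$ are $1-8q\pm2i\sqrt q$, at distance $O(q)$ from the unit circle. At a nearest point $z$ of the circle, $|\det(zI-\widehat A)|=O(q^{3/2})$. For every $K$, the reciprocal of this determinant is an entry of $G_K(z)$. ∎

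*Proof of Corollary 3.5.* Put $Q_K=Q+K^\top RK$, so that $W^\top W\preceq Q_K\preceq\varkappa W^\top W$.

Let $K\in\mathcal K_q$, and consider $x_{t+1}=\widehat CWx_t+w_t$. By Theorem 3.4, the $\ell^2$ gain from $w$ to $Q_K^{1/2}x$ is at most $\sqrt\varepsilon\,\gamma$. Define the quadratic form

$$x_0^\top Px_0=\sup_{w\in\ell^2}\sum_t\big(x_t^\top Q_Kx_t-\gamma^2\|w_t\|^2\big).$$

Dynamic programming shows that $(K,P)$ satisfies (2). Apply the inequality $(a+\sqrt\varepsilon\,b)^2-b^2\le a^2/(1-\varepsilon)$, with $a^2$ the undisturbed cost and $b=\gamma\|w\|_{\ell^2}$. It gives

$$\operatorname{tr}(PX_0)\le\frac{J(K,\widehat C)}{1-\varepsilon}\le\frac{\phi_q(K)}{1-\varepsilon}.$$

The program attains its minimum, because $X_0\succ0$ and $P\succeq Q_K$ make its sublevel sets compact.

Conversely, let $(K,P)$ satisfy (2) and let $\|\Delta\|\le q'$. For $w=\Delta Wx$ we have $\gamma^2\|w\|^2\le\varepsilon\,x^\top Q_Kx$. So $x^\top Px$ decreases by at least $(1-\varepsilon)x^\top Q_Kx$ at each step of the perturbed system. Hence $K\in\mathcal K_{q'}$ and $\phi_{q'}(K)\le\operatorname{tr}(PX_0)/(1-\varepsilon)$. Combining the two bounds proves the corollary. ∎
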